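# SYMMETRY AND STRONG CONVERGENCE OF RELAXED INERTIAL METHODS FOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed inertial extragradient methods of Hieu, Duong and Thai converge weakly in a Hilbert space. We ask which symmetries of the problem make the convergence strong, with no change in the methods or their parameter ranges. For solvable monotone equilibrium problems with a Lipschitz-type condition and the usual convexity assumption, we answer this for every group of orthogonal operators. The answer is a necessary and sufficient condition on the matrix coefficients of the group. In particular, a compact group forces strong convergence exactly when its fixed subspace is finite-dimensional. Central symmetry, translations of a torus and permutations of the coordinates of $\ell^2$ force it, whereas the Euclidean motions acting on $L^2(\mathbb R^d)$ do not. For pseudomonotone problems in an infinite-dimensional space, no finite group is sufficient.

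**Keywords.** Extragradient method; Equilibrium problem; Inertial method; Strong convergence; Symmetry group.

## 1. INTRODUCTION

Equilibrium problems [1] provide one language for convex minimization, variational inequalities, saddle points and Nash equilibria. A standard way to solve them is the extragradient method, which goes back to Korpelevich [2] and was carried over to bifunctions in [3, 4]. Hieu, Duong and Thai [5] combined it with under-relaxation and with the inertial step of Alvarez and Attouch [6]. For pseudomonotone bifunctions with a Lipschitz-type condition, they obtained two weakly convergent algorithms, one with prescribed and one with adaptive stepsizes.

Methods of this kind need not converge in norm, as the examples in [7, 8, 9, 10] show for related iterations and flows. Strong convergence is usually obtained by strengthening monotonicity or by modifying the algorithm; see, e.g., [11, 12]. The nonlinear test problem of [5] suggests another route. Its feasible set is a cube centred at the origin and its operator is odd, so it is invariant under $x\mapsto -x$. This leads to our question: *which symmetries of an equilibrium problem make the unmodified algorithms converge in norm?*

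The closest earlier results concern the single symmetry $x\mapsto -x$. Bruck [13] proved strong convergence for the gradient flow of an even convex function. Baillon, Bruck and Reich [14] proved it for odd nonexpansive mappings and semigroups under asymptotic regularity. Proximal counterparts are surveyed in [15], and second-order and quasiconvex versions appear in [16, 17]. These theorems do not apply directly to the algorithms of [5]: an extragradient step need not be nonexpansive (cf. [18]), and the algorithms have memory and variable parameters.

In this paper, we treat an arbitrary group $G$ of orthogonal operators. We show that $G$ forces strong convergence on all invariant, solvable, monotone problems of Lipschitz type if and only if it has no *escape sequence*. This is a sequence of unit vectors satisfying three conditions that involve only $G$. When such a sequence exists, an invariant smooth convex minimization problem already gives a counterexample. We know of no earlier classification of this kind, even for the proximal point method. We also show that the monotone and pseudomonotone cases differ. In infinite dimensions, every finite group leaves invariant a problem that satisfies all the assumptions of [5] and on which the convergence is only weak.

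Several tools are borrowed. Comparing a trajectory with a shifted and reflected copy of itself is the idea of [14]; for versions with errors, see [19]. The reading of an extragradient step as an inexact implicit step comes from [20], and the weights that absorb the inertia come from [21]. Our first counterexample follows a curve through almost orthonormal vectors, as in [7, 10]. The second uses a positive commutator, in the manner of [22].

Section 2 fixes the assumptions and defines escape sequences. Section 3 proves strong convergence, and Section 4 contains the counterexamples. Section 5 evaluates the criterion for several classes of groups.

## 2. PRELIMINARIES

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $f:H\times H\to\mathbb R$ satisfies $f(x,x)=0$ on $C$. The problem is

$$\text{find } p\in C \text{ such that } f(p,v)\ge0\quad\forall v\in C, \tag{EP}$$

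and $\Omega$ denotes its solution set. We use the following conditions:

(A1) $f$ is monotone on $C$, that is, $f(x,y)+f(y,x)\le0$ for $x,y\in C$;

(A2) there are $c_1,c_2>0$ with $f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$ for all $x,y,z\in H$;

(A3) $f(x,\cdot)$ is convex and lower semicontinuous on $C$ for each $x\in H$;

(A4) $\Omega\neq\emptyset$.

In [5], (A1) is weakened to pseudomonotonicity: $f(x,y)\ge0$ implies $f(y,x)\le0$ on $C$. That paper also assumes

(W) $f(\cdot,y)$ is weakly sequentially upper semicontinuous on $C$ for each $y\in C$.

Our convergence theorem does not need (W).

For a convex lower semicontinuous $g:C\to\mathbb R$, let $\operatorname{prox}_{\lambda g}(x)$ be the minimizer of $\lambda g+\frac12\|\cdot-x\|^2$ over $C$.

**Lemma 2.1.** [23] *If $z=\operatorname{prox}_{\lambda g}(x)$, then $\lambda(g(v)-g(z))\ge\langle x-z,v-z\rangle$ for all $v\in C$.*

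**Lemma 2.2.** [23, Lemma 2.39] *Let $\Omega\subset H$ be nonempty. If $\|u_n-p\|$ converges for each $p\in\Omega$ and all weak sequential cluster points of $\{u_n\}$ lie in $\Omega$, then $\{u_n\}$ converges weakly to a point of $\Omega$.*

**Lemma 2.3.** *Under* (A1)-(A3), *$\Omega=\{p\in C: f(v,p)\le0\ \forall v\in C\}$. In particular, $\Omega$ is weakly closed.*

*Proof.* One inclusion follows from (A1). Conversely, suppose $f(v,p)\le0$ for all $v\in C$. Condition (A2) for the triple $(p,v,p)$ gives $f(p,v)\ge-(c_1+c_2)\|v-p\|^2$. Replace $v$ by $p+t(v-p)$ with $0<t<1$. Convexity yields $f(p,v)\ge-(c_1+c_2)t\|v-p\|^2$, and we let $t\to0$. □

Let $G$ be a group of orthogonal operators on $H$, and let $\operatorname{Fix}G$ be the subspace of vectors fixed by all its elements. Problem (EP) is *$G$-invariant* if $UC=C$ and $f(Ux,Uy)=f(x,y)$ for all $U\in G$ and $x,y\in C$. In that case $U\Omega=\Omega$.

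**Definition 2.1.** Let $\{e_n\}$ be unit vectors and put $\phi_n(U)=\langle e_n,Ue_n\rangle$. We call $\{e_n\}$ an *escape sequence* for $G$ if there are numbers $\sigma_n\to0$ such that

(E1) $\sup_{U\in G}|\langle Ue_n,v\rangle|\to0$ for every $v\in H$;

(E2) $\phi_n(U)\ge-\sigma_n$ for all $n$ and all $U\in G$;

(E3) $\phi_n(U)\ge\phi_m(U)-\sigma_m$ for all $n\ge m$ and all $U\in G$.

**Remark 2.1.** Condition (E1) is weak convergence to zero relative to a group, as used in concentration compactness [24]. Condition (E2) says that the orbit $Ge_n$ has diameter at most $\sqrt2+o(1)$. Condition (E3) says that the displacements $\|e_n-Ue_n\|$ are almost non-increasing, uniformly in $U$. All three survive passage to a subsequence and perturbations that tend to zero in norm.

## 3. RELAXED INERTIAL EXTRAGRADIENT METHOD UNDER SYMMETRY

Both algorithms of [5] have the following form.

**Algorithm 1.** [Relaxed Inertial Extragradient Method]

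**Initialization:** Take $x_0,x_1\in H$.

**Iterative steps:** For $n\ge1$, compute

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n=\operatorname{prox}_{\lambda_nf(w_n,\cdot)}(w_n),$$

$$z_n=\operatorname{prox}_{\lambda_nf(y_n,\cdot)}(w_n),\qquad x_{n+1}=(1-\alpha_n)w_n+\alpha_nz_n.$$

We omit the stopping test $y_n=w_n$, which can hold only if $w_n\in\Omega$. Put

$$\Delta_n=f(w_n,z_n)-f(w_n,y_n)-f(y_n,z_n),\qquad D_n=\|w_n-y_n\|^2+\|z_n-y_n\|^2 .$$

A run of Algorithm 1 is called *regular* if

(B1) $0<\lambda_*\le\lambda_n\le\lambda^*$, $\ 0<\alpha_*\le\alpha_n\le1$ and $0\le\theta_n\le\theta<1$;

(B2) for some $\nu\in(0,1)$, we have $\lambda_n\Delta_n\le\frac\nu2D_n$ for all large $n$;

(B3) $\sum_n\|x_{n+1}-x_n\|^2<\infty$.

The two stepsize rules of [5] are:

(I) $0<\lambda_*\le\lambda_n\le\lambda^*$, where $\mu:=2\lambda^*\max\{c_1,c_2\}<1$;

(II) $\lambda_1>0$, $\mu\in(0,1)$, and $\lambda_{n+1}=\min\{\lambda_n,\mu D_n/(2\Delta_n)\}$ if $\Delta_n>0$, while $\lambda_{n+1}=\lambda_n$ otherwise.

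In both rules, $\{\theta_n\}$ is non-decreasing and

$$0<\alpha_*\le\alpha_n\le\alpha^*\le\frac{3-\mu}4,\qquad 0\le\theta_n\le\theta<\frac{3-\mu-2\alpha^*}{2(3-\mu-\alpha^*)},$$

with $\alpha^*<(3-\mu)/4$ in rule (II).

**Lemma 3.1.** *Let $f$ be pseudomonotone on $C$ and satisfy* (A2)-(A4). *Every run under rule* (I) *or* (II) *is regular.*

*Proof.* By (A2), $\Delta_n\le\max\{c_1,c_2\}D_n$. This gives (B1) and (B2) under rule (I). Under rule (II), it shows that $\lambda_n$ decreases to a positive limit. Since $\lambda_{n+1}\Delta_n\le\frac\mu2D_n$, (B2) holds for any $\nu\in(\mu,1)$.

Fix $p\in\Omega$. By [5, Lemma 3.2 and the proof of Theorem 4.1], there are $b,b'>0$ such that

$$\varphi_n=\|x_n-p\|^2-\theta_n\|x_{n-1}-p\|^2+b\,\theta_n\|x_n-x_{n-1}\|^2$$

satisfies $\varphi_{n+1}\le\varphi_n-b'\|x_{n+1}-x_n\|^2$ for all $n$ from some $n_0$ on. Then $\|x_n-p\|^2\le\theta\|x_{n-1}-p\|^2+\varphi_{n_0}$, so $\{x_n\}$ is bounded. Hence $\varphi_n$ is bounded below, and (B3) follows. □

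To compare iterates with different parameters, we attach a curve to each run satisfying (B1). Define

$$\tau_n=\sum_{j\ge n}\prod_{i=n}^j\theta_i,\qquad u_n=x_n+\tau_n(x_n-x_{n-1}),\qquad a_n=\frac{w_n-z_n}{\lambda_n},\qquad\gamma_n=(1+\tau_{n+1})\alpha_n\lambda_n .$$

Then $\tau_n=\theta_n(1+\tau_{n+1})\le\theta/(1-\theta)$ and $\alpha_*\lambda_*\le\gamma_n\le\lambda^*/(1-\theta)$. From

$$x_{n+1}-x_n=\theta_n(x_n-x_{n-1})-\alpha_n\lambda_na_n, \tag{3.1}$$

we obtain $u_{n+1}=u_n-\gamma_na_n$.

Set $t_1=0$, $t_{n+1}=t_n+\gamma_n$ and $\varepsilon_n=\Delta_n-\|z_n-y_n\|^2/\lambda_n$. For $t\in[t_n,t_{n+1})$, put

$$u(t)=u_n-(t-t_n)a_n,\qquad a(t)=a_n,\qquad y(t)=y_n,\qquad\varepsilon(t)=\varepsilon_n .$$

The curve $u$ is continuous and piecewise affine, with $\dot u=-a$. On $[t_n,t_{n+1})$,

$$\|u(t)-y_n\|\le\gamma_n\|a_n\|+\frac{\theta}{1-\theta}\|x_n-x_{n-1}\|+\|w_n-y_n\|. \tag{3.2}$$

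Finally, let $\eta=\varepsilon+\|a\|^2+\|u-y\|^2$ and $R(t)=\int_t^\infty\eta$.

**Lemma 3.2.** *Under* (A3) *and* (B1), *we have $\varepsilon_n\ge0$ and*

$$f(y_n,v)\ge\langle a_n,v-y_n\rangle-\varepsilon_n\qquad\forall v\in C. \tag{3.3}$$

*If the run is regular, then $R(0)<\infty$ and $\eta(t)\to0$. Moreover, the mutual distances between $x_n,w_n,y_n,z_n$ and $u(t)$, for $t\in[t_n,t_{n+1}]$, tend to zero.*

*Proof.* Lemma 2.1 gives

$$\lambda_n(f(y_n,v)-f(y_n,z_n))\ge\langle w_n-z_n,v-z_n\rangle,$$

$$\lambda_n(f(w_n,z_n)-f(w_n,y_n))\ge\langle w_n-y_n,z_n-y_n\rangle .$$

The right-hand sides add up to $\langle w_n-z_n,v-y_n\rangle+\|z_n-y_n\|^2$. This proves (3.3), and $v=y_n$ gives $\varepsilon_n\ge0$.

For a regular run and large $n$, it follows that $\|z_n-y_n\|^2\le\frac\nu2D_n$. Thus $\|z_n-y_n\|\le\nu'\|w_n-y_n\|$ with $\nu'=\sqrt{\nu/(2-\nu)}<1$. Consequently,

$$\|w_n-y_n\|\le\frac{\lambda^*\|a_n\|}{1-\nu'},\qquad\varepsilon_n\le\Delta_n\le\frac{\|w_n-y_n\|^2}{\lambda_*}.$$

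By (3.1) and (B3), $\sum\|a_n\|^2<\infty$. All remaining assertions follow from (3.2). □

In the next two lemmas, the problem is $G$-invariant and satisfies (A1)-(A4), and the run is regular.

**Lemma 3.3.** *For $p\in\Omega$, $U\in G$ and $s,t,h\ge0$,*

$$\|u(t+h)-p\|^2\le\|u(t)-p\|^2+2R(t), \tag{3.4}$$

$$\|u(s+h)-Uu(t+h)\|^2\le\|u(s)-Uu(t)\|^2+2R(s)+2R(t). \tag{3.5}$$

*If $s_i\to\infty$, $U_i\in G$ and $U_iu(s_i)\rightharpoonup p$, then $p\in\Omega$. The curve $u(t)$ converges weakly to some $x^\dagger\in\Omega$.*

*Proof.* For $p\in\Omega$, (3.3) and $f(y(t),p)\le0$ give $\langle a,y-p\rangle\ge-\varepsilon$. Hence

$$\tfrac12\tfrac{d}{dt}\|u-p\|^2\le\varepsilon+\|a\|\,\|u-y\|\le\eta .$$

This proves (3.4), and shows that $\|u(t)-p\|$ converges.

By (3.3) and invariance,

$$f(y(s),Uy(t))\ge\langle a(s),Uy(t)-y(s)\rangle-\varepsilon(s),$$

$$f(Uy(t),y(s))\ge\langle Ua(t),y(s)-Uy(t)\rangle-\varepsilon(t).$$

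Adding these and using (A1), we get $\langle a(s)-Ua(t),y(s)-Uy(t)\rangle\ge-\varepsilon(s)-\varepsilon(t)$. Replacing $y$ by $u$ costs at most

$$(\|a(s)\|+\|a(t)\|)\,(\|u(s)-y(s)\|+\|u(t)-y(t)\|).$$

Therefore

$$-\langle a(s)-Ua(t),u(s)-Uu(t)\rangle\le\eta(s)+\eta(t).$$

Integration along the diagonal $h\mapsto(s+h,t+h)$ gives (3.5).

If $U_iu(s_i)\rightharpoonup p$, then $U_iy(s_i)\rightharpoonup p$, so $p\in C$. For $v\in C$,

$$f(v,U_iy(s_i))\le-f(y(s_i),U_i^{-1}v)\le\|a(s_i)\|(\|v\|+\|y(s_i)\|)+\varepsilon(s_i)\to0 .$$

By (A3), $f(v,p)\le0$, and Lemma 2.3 gives $p\in\Omega$. Taking $U_i=I$ and applying Lemma 2.2 proves the last assertion. □

Put $d(t)=u(t)-x^\dagger$ and $\rho=\lim\|d(t)\|$.

**Lemma 3.4.** *As $t\to\infty$,*

(i) *$\langle d(t),p\rangle\to0$, uniformly for $p$ in bounded subsets of $\Omega$;*

(ii) *$\sup_{U\in G}|\langle Ud(t),v\rangle|\to0$ for each $v\in H$.*

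*Proof.* (i) Let $\psi_t(p)=\langle d(t),x^\dagger-p\rangle$, so that

$$\|u(t)-p\|^2=\|d(t)\|^2+2\psi_t(p)+\|x^\dagger-p\|^2 .$$

By (3.4) and the convergence of $\|d(t)\|$, there is a function $\chi(T)\to0$ with

$$\psi_t(p)\le\psi_s(p)+\chi(T)\qquad(t\ge s\ge T,\ p\in\Omega). \tag{3.6}$$

Letting $t\to\infty$ gives $\psi_s(p)\ge-\chi(T)$.

By Mazur's lemma, some finite convex combination of the vectors $d(s)$, $s\ge T$, has norm at most $1/T$. Averaging (3.6) with the same weights gives $\psi_t(p)\le\|x^\dagger-p\|/T+\chi(T)$ for all $t$ beyond the times used. Thus $\psi_t\to0$ uniformly on bounded subsets of $\Omega$. Since $\langle d(t),x^\dagger\rangle\to0$, (i) follows.

(ii) Let $s_i\to\infty$ and $U_i\in G$. Along a subsequence, $U_iu(s_i)\rightharpoonup p$ and $U_ix^\dagger\rightharpoonup p'$. Both limits lie in $\Omega$, by Lemmas 3.3 and 2.3. By (i),

$$\|p-p'\|^2=\lim_i\langle U_id(s_i),p-p'\rangle=\lim_i\langle d(s_i),U_i^{-1}p-U_i^{-1}p'\rangle=0 .$$

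So zero is the only weak cluster point of $U_id(s_i)$, for every choice of $s_i$ and $U_i$. This is (ii). □

We can now prove the convergence theorem.

**Theorem 3.1.** *Let* (EP) *be $G$-invariant and satisfy* (A1)-(A4). *Every regular run, and in particular every run under rule* (I) *or* (II), *converges weakly to some $x^\dagger\in\Omega$. Moreover, one of the following holds:*

(a) *$x_n,w_n,y_n,z_n\to x^\dagger$ in norm;*

(b) *the vectors $(x_n-x^\dagger)/\|x_n-x^\dagger\|$, for large $n$, form an escape sequence for $G$.*

*Proof.* Weak convergence follows from Lemmas 3.1-3.3, and (a) holds if $\rho=0$. Suppose $\rho>0$. We have

$$\begin{aligned}\|u(s)-Uu(t)\|^2={}&\|d(s)\|^2+\|d(t)\|^2-2\langle d(s),Ud(t)\rangle+\|x^\dagger-Ux^\dagger\|^2\\&+2\langle d(s),x^\dagger-Ux^\dagger\rangle+2\langle d(t),x^\dagger-U^{-1}x^\dagger\rangle .\end{aligned}$$

As $s,t\to\infty$, the first two terms tend to $\rho^2$. The last two tend to zero uniformly in $U$, by Lemma 3.4(i). Hence (3.5) provides a function $\sigma(T)\to0$ such that

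$$\langle d(s+h),Ud(t+h)\rangle\ge\langle d(s),Ud(t)\rangle-\sigma(T) \tag{3.7}$$

for all $s,t\ge T$, $h\ge0$ and $U\in G$.

Consider the vectors $d(t_n)/\rho$. They satisfy (E1) by Lemma 3.4(ii), and (E3) by (3.7) with $s=t$.

To obtain (E2), fix $T>0$. By Lemma 3.4(ii), we can choose $s\ge T$ with $\sup_U|\langle d(s),Ud(T)\rangle|\le1/T$. Since $a(t)\to0$, we have $\|d(s+h)-d(T+h)\|\to0$ as $h\to\infty$. Thus (3.7) with $t=T$ yields

$$\liminf_{t\to\infty}\ \inf_{U\in G}\langle d(t),Ud(t)\rangle\ge-\sigma(T)-1/T .$$

Letting $T\to\infty$ gives (E2). Finally, the vectors in (b) differ from $d(t_n)/\rho$ by a sequence tending to zero in norm. □

**Remark 3.1.** The algorithm commutes with translations of the data, so the symmetries may be centred at any point. The algorithm need not know this point or the group.

## 4. INVARIANT PROBLEMS WITHOUT STRONG CONVERGENCE

In this section, the bounds $\lambda_*,\lambda^*,\alpha_*,\theta$ in (B1) are fixed arbitrarily. We write $A_M=\int_0^{t_{M+1}}\|a\|^2\,dt$.

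**Lemma 4.1.** *There is $K\ge1$, depending only on these bounds, with the following property. If* (B1) *holds, $x_0=x_1$, and $\|w_n-y_n\|\le2\|w_n-z_n\|$ for all $n$, then for every $M$ each of*

$$\sum_{n\le M}\|x_{n+1}-x_n\|^2,\qquad\int_0^{t_{M+1}}\|u-y\|^2\,dt,\qquad\|u_{M+1}-w_{M+1}\|^2$$

*is at most $KA_M$.*

*Proof.* By (3.1) and Minkowski's inequality,

$$\Big(\sum_{n\le M}\|x_{n+1}-x_n\|^2\Big)^{1/2}\le\frac{\lambda^*}{1-\theta}\Big(\sum_{n\le M}\|a_n\|^2\Big)^{1/2}.$$

Now use (3.2), the bounds on $\gamma_n$, and $u_n-w_n=(\tau_n-\theta_n)(x_n-x_{n-1})$. □

The next lemma turns an escape sequence into an approximate gradient curve that does not converge.

**Lemma 4.2.** *Suppose $G$ has an escape sequence, and let $L,\delta>0$. There exist a $G$-invariant convex function $g\ge0$ with $g(0)=0$ and $L$-Lipschitz gradient, a Lipschitz curve $p:[0,\infty)\to H$, and a function $\zeta\ge0$, such that*

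(i) *$g(v)\ge g(p(t))-\langle\dot p(t),v-p(t)\rangle-\zeta(t)$ for all $v\in H$ and almost all $t$;*

(ii) *$g(p(0))+\int_0^\infty(\zeta+\|\dot p\|^2)\,dt\le\delta$;*

(iii) *$\|p(s_{k+1})-p(s_k)\|\ge1$ for some increasing sequence $s_k\to\infty$.*

*Proof.* Let $N\ge2$ and $\delta_k=2^{-k}/N$. After passing to a subsequence, labelled $e_0,e_1,\dots$, we have

$$|\langle e_k,Ue_l\rangle|\le\delta_k,\qquad\phi_k(U)\ge-\delta_k,\qquad\phi_l(U)\ge\phi_k(U)-\delta_k \tag{4.1}$$

for all $l>k$ and $U\in G$. For $s=k\pi/2+\xi$ with $0\le\xi<\pi/2$, put

$$\Gamma(s)=\cos\xi\,e_k+\sin\xi\,e_{k+1},\qquad\kappa(s)=4\delta_k .$$

The curve $\Gamma$ is continuous, and its right derivative satisfies $\|\Gamma'\|\le\sqrt2$. We claim that

$$\langle\Gamma'(s),\Gamma(s)\rangle\le\kappa(s),\qquad\langle\Gamma'(s),U\Gamma(r)\rangle\ge-\kappa(s)\quad(r\ge s,\ U\in G). \tag{4.2}$$

The first product equals $\cos2\xi\,\langle e_k,e_{k+1}\rangle$. For the second, write $r=l\pi/2+\xi'$ and expand into four terms. Each term involving two different vectors of the sequence is at least $-\delta_k$. There are three cases.

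- If $l\ge k+2$, all four terms are of this kind.
- If $l=k+1$, three are, and the fourth is $\cos\xi\cos\xi'\,\phi_{k+1}(U)\ge-\delta_k$.
- If $l=k$, two are. Since $\xi'\ge\xi$, the other two add up to
$$\sin\xi\cos\xi'\,(\phi_{k+1}(U)-\phi_k(U))+\sin(\xi'-\xi)\,\phi_{k+1}(U)\ge-2\delta_k .$$

This proves (4.2).

Let $\Lambda(s)=N(1+s)^3$ and $\omega=e^{-\Lambda}$. With $[\cdot]_+$ denoting the positive part, define

$$g_0(x)=\sup_{s\ge0,\ U\in G}\omega(s)\big[-\langle U\Gamma'(s),x\rangle-\kappa(s)\big]_+ .$$

This function is convex, Lipschitz, nonnegative and $G$-invariant, and it vanishes at $0$.

Take $x=\Gamma(r)$. By (4.2), the terms with $s\le r$ vanish. For $s>r$, comparison of $\Gamma(r)$ with $\Gamma(s)$ bounds the bracket by $2(s-r)$. Since $\Lambda$ is convex,

$$g_0(\Gamma(r))\le\omega(r)\sup_{h>0}2he^{-\Lambda'(r)h}\le\frac{\omega(r)}{\Lambda'(r)}. \tag{4.3}$$

On the other hand, the term with $s=r$ and $U=I$, together with (4.2), gives

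$$g_0(v)\ge-\omega(r)\langle\Gamma'(r),v-\Gamma(r)\rangle-2\omega(r)\kappa(r)\qquad\forall v\in H. \tag{4.4}$$

Let $g(x)=\min_v\{g_0(v)+\frac L2\|x-v\|^2\}$ be the Moreau envelope. It is convex and invariant, has $L$-Lipschitz gradient, and satisfies $0\le g\le g_0$. Taking the envelope lowers the affine minorant in (4.4) by at most $\omega(r)^2/L$. With (4.3), we obtain

$$g(v)\ge g(\Gamma(r))-\omega(r)\langle\Gamma'(r),v-\Gamma(r)\rangle-\omega(r)\beta(r),\qquad\beta:=2\kappa+\frac1{\Lambda'}+\frac\omega L .$$

Solve $\dot r=\omega(r)$ with $r(0)=0$; then $r(t)\to\infty$. Set $p(t)=\Gamma(r(t))$ and $\zeta(t)=\omega(r(t))\beta(r(t))$. Property (i) is the last inequality. Property (iii) holds because $p$ visits every $e_k$ and $\langle e_k,e_{k+1}\rangle\le1/2$.

By (4.3) and a change of variables, the quantity in (ii) is at most $1/N+\int_0^\infty(\beta+2\omega)\,dr$. Here

$$\int_0^\infty\kappa=\frac{4\pi}N,\qquad\int_0^\infty\frac1{\Lambda'}=\frac1{3N},\qquad\int_0^\infty\omega\le\frac1N .$$

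So (ii) holds for large $N$. □

**Theorem 4.1.** *Suppose $G$ has an escape sequence. For every sufficiently small $L>0$, there are a $G$-invariant convex function $g$, with $L$-Lipschitz gradient and a minimizer, and a point $x_1$, with the following property. Let $C=H$ and*

$$f(x,y)=g(y)-g(x)\qquad\text{or}\qquad f(x,y)=\langle\nabla g(x),y-x\rangle .$$

*Then every run from $x_0=x_1$ that obeys the fixed bounds in* (B1) *is regular and converges weakly, but not in norm. No $w_n$ is a solution. Both bifunctions satisfy* (A1)-(A4) *with $c_1=c_2=L/2$, and the first also satisfies* (W).

*Proof.* The last sentence is immediate for a smooth convex $g$ with a minimizer. Assume $L\sqrt K\le1/2$ and $L\lambda^*\le1/2$. Take $g,p,\zeta$ from Lemma 4.2, and let $x_0=x_1=p(0)$.

For both bifunctions, $a_n=\nabla g(y_n)$, $\varepsilon_n=0$ and $\|z_n-y_n\|\le\frac12\|w_n-y_n\|$. Thus Lemma 4.1 applies, and (B2) holds with $\nu=1/2$. We have

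$$\tfrac d{dt}g(u)=-\langle\nabla g(u),a\rangle\le-\|a\|^2+L\|u-y\|\,\|a\| .$$

Integration gives $(1-L\sqrt K)A_M\le g(p(0))$, so $A_M\le2\delta$ for every $M$. By Lemma 4.1 the run is regular, and by Theorem 3.1 it converges weakly.

Add Lemma 4.2(i) at $v=y(t)$ to the inequality $g(p)\ge g(y)+\langle a,p-y\rangle$. This yields $\langle a+\dot p,y-p\rangle\ge-\zeta$. Hence

$$\tfrac12\tfrac d{dt}\|u-p\|^2=-\langle a+\dot p,u-p\rangle\le\zeta+\|\dot p\|^2+\|a\|^2+\|u-y\|^2 .$$

Since $u(0)=p(0)$, we get $\|u(t)-p(t)\|^2\le(6+4K)\delta$ for all $t$. For small $\delta$, Lemma 4.2(iii) now gives

$$\|u(s_{k+1})-u(s_k)\|>1/2\qquad\text{for all }k. \tag{4.5}$$

By Lemma 3.2, $\{x_n\}$ does not converge in norm.

Finally, $\|u_n-w_n\|^2\le2K\delta$ and $R(0)\le2(1+K)\delta$. If some $w_n$ were a solution, then for small $\delta$ inequality (3.4) would keep $u(t)$ within $1/4$ of $w_n$ for all $t\ge t_n$. This contradicts (4.5). □

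We say that $G$ *forces strong convergence* if every regular run, on every $G$-invariant problem satisfying (A1)-(A4), converges in norm. The main result follows.

**Theorem 4.2.** *A group of orthogonal operators forces strong convergence if and only if it has no escape sequence. The equivalence remains true if only runs under rule* (I), *or only runs under rule* (II), *are considered, and also if* (W) *is imposed.*

*Proof.* Combine Theorems 3.1 and 4.1. The bifunction $g(y)-g(x)$ satisfies (A2) with arbitrary positive constants and has $\Delta_n=0$. So it is admissible for any parameters in rule (I), and rule (II) keeps its stepsize constant. □

Monotonicity entered through (3.5). The next theorem shows that pseudomonotonicity cannot replace it, even under central symmetry.

**Theorem 4.3.** *Let $G$ be finite, let $\dim H=\infty$, and let $c>0$. There is a $G$-invariant pseudomonotone problem with the following properties. It satisfies* (A2)-(A4) *and* (W), *with $c_1=c_2\le c$, and $\Omega=\{0\}$. From a suitable point $x_0=x_1\in C$, every run obeying the fixed bounds in* (B1) *is regular and satisfies $w_n\rightharpoonup0$ and $\|w_n\|\ge1/4$ for all $n$.*

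*Proof.* A finite group has finitely many irreducible real representations, so one of them, say $V$, occurs infinitely often in $H$. Thus $H$ has an invariant subspace $H_0=\ell^2(\mathbb N_0;V)$ on which $G$ acts coordinatewise. Let $S$ be the right shift on $H_0$, and define

$$J=S-S^*,\qquad B=\sum_{k\ge0}8^{-k}(J^k)^*(S+S^*)J^k,\qquad q(x)=\sum_{k\ge0}8^{-k}\|(J^kx)(0)\|^2 .$$

The operator $J$ is skew-adjoint with $\|J\|\le2$, and $B$ is self-adjoint with $\|B\|\le4$. Since $\langle(S+S^*)x,Jx\rangle=\|Sx\|^2-\|S^*x\|^2=\|x(0)\|^2$, we have

$$\langle Bx,Jx\rangle=q(x). \tag{4.6}$$

The quadratic form $q$ is invariant and weakly sequentially continuous, and $q(x)\le2\|x\|^2$. If $j$ is the first index with $x(j)\neq0$, then $(J^jx)(0)=(-1)^jx(j)$. Hence $q(x)>0$ for $x\ne0$.

Let $C$ be the closed unit ball of $H_0$, with metric projection $P_C$. For $\delta>0$, put

$$F(x)=\delta\,q(P_Cx)\,JP_Cx,\qquad f(x,y)=\langle F(x),y-x\rangle .$$

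The operator $F$ is bounded by $4\delta$ and is $12\delta$-Lipschitz, so (A2) holds with $c_1=c_2=6\delta$. On $C\times C$ we have $f(x,y)=\delta q(x)\langle Jx,y\rangle$. This formula gives invariance, (W) and pseudomonotonicity, and with (4.6) it gives $\Omega=\{0\}$. For $x\in C$,

$$\langle F(x),x\rangle=0,\qquad\langle F(x),Bx\rangle=\delta q(x)^2\ge\frac{\|F(x)\|^2}{4\delta}. \tag{4.7}$$

Take $x_0=x_1\in H_0$ of norm $1/2$; all iterates then lie in $H_0$. Assume $6\delta\le c$, $24\delta\lambda^*\le1$ and $64\delta\sqrt K\le1$. Then (B2) holds and $\|z_n-y_n\|\le\frac12\|w_n-y_n\|$, so Lemma 4.1 applies.

We prove by induction that $1/4\le\|w_n\|\le3/4$ if $\delta$ is small. This holds for $n=1$; suppose it holds for $n\le M$. The projections in these steps are inactive, so $a=F(y)$ on $[0,t_{M+1})$. By (4.7),

$$\tfrac12\tfrac d{dt}\|u\|^2=-\langle a,u-y\rangle,\qquad\tfrac12\tfrac d{dt}\langle Bu,u\rangle\le-\frac{\|a\|^2}{4\delta}+4\|a\|\,\|u-y\| .$$

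Integrating and using Lemma 4.1, we obtain

$$\Big|\|u_{M+1}\|^2-\tfrac14\Big|\le2\sqrt KA_M,$$

$$\frac{A_M}{4\delta}\le4\sqrt KA_M+2\|u_1\|^2+2\|u_{M+1}\|^2\le1+8\sqrt KA_M .$$

Thus $A_M\le8\delta$. It follows that $\big|\|u_{M+1}\|^2-\frac14\big|\le16\delta\sqrt K$ and $\|u_{M+1}-w_{M+1}\|^2\le8K\delta$. These bounds close the induction once $\delta$ is small in terms of $K$ alone.

Since $A_M\le8\delta$ for all $M$, the run is regular and $F(y_n)\to0$. By (4.7), $q(y_n)\to0$. Every weak cluster point of $\{y_n\}$ is therefore $0$, and $w_n\rightharpoonup0$ by Lemma 3.2. □

For small $c$, rule (II) again keeps the stepsize constant. So Theorem 4.3 applies to both algorithms of [5].

## 5. EXAMPLES OF SYMMETRY GROUPS

We now evaluate the criterion of Theorem 4.2. All statements in this section concern monotone problems.

**Corollary 5.1.** *Suppose that $G$ has compact closure in the strong operator topology, for instance that $G$ is finite. Then $G$ forces strong convergence if and only if $\dim\operatorname{Fix}G<\infty$.*

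*Proof.* An orthonormal sequence in $\operatorname{Fix}G$ is an escape sequence.

Conversely, let $\{e_n\}$ be an escape sequence. Conditions (E2) and (E3) extend to the closure $\overline G$. Let $\mathfrak m$ be its Haar probability measure, so that $P=\int U\,d\mathfrak m$ is the orthogonal projection onto $\operatorname{Fix}G$. Choose $m$ with $\sigma_m\le1/4$. The set $W=\{U\in\overline G:\phi_m(U)>3/4\}$ is open and nonempty, so $\mathfrak m(W)>0$. For $n\ge m$,

$$\|Pe_n\|^2=\int\phi_n\,d\mathfrak m\ge\tfrac12\mathfrak m(W)-|\sigma_n| .$$

Since $e_n\rightharpoonup0$, the projection $P$ has infinite rank. □

**Corollary 5.2.** *For $v\in H$, let $G_v=\{U\in G:Uv=v\}$. If the vectors $v$ with $\dim\operatorname{Fix}G_v<\infty$ are dense in $H$, then $G$ forces strong convergence.*

*Proof.* Suppose $\{e_n\}$ is an escape sequence. Choose $m$ with $\sigma_m\le1/8$, and such a vector $v$ with $\|v-e_m\|\le1/4$. For $U\in G_v$ and $n\ge m$, (E3) gives

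$$\|e_n-Ue_n\|^2\le\|e_m-Ue_m\|^2+2\sigma_m\le1/2 .$$

The element of least norm in the closed convex hull of $G_ve_n$ is fixed by $G_v$. Hence $\operatorname{dist}(e_n,\operatorname{Fix}G_v)^2\le1/2$. But weakly null unit vectors have distance tending to $1$ from any finite-dimensional subspace. □

**Corollary 5.3.** *Let $G$ be generated by one orthogonal operator $U$.*

(i) *If $I-U$ is Fredholm, then $G$ forces strong convergence.*

(ii) *If $U^k\to0$ in the weak operator topology, then $G$ forces strong convergence if and only if $I-U$ is invertible.*

*Proof.* (i) Let $P$ be the projection onto $\ker(I-U)$, and let $Q_N=\frac1N\sum_{k<N}U^k$. Since $I-U$ is invertible on $(\ker P^{\perp})^\perp=(\ker(I-U))^\perp$, there is $b$ with $\|Q_N-P\|\le b/N$. As $P$ has finite rank, an escape sequence would satisfy $\limsup_n\|Q_Ne_n\|^2\le b^2/N^2$. However, (E2) gives

$$\|Q_Ne_n\|^2=\frac1{N^2}\sum_{j,k<N}\phi_n(U^{j-k})\ge\frac1N-|\sigma_n| .$$

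This is impossible for $N>b^2$.

(ii) By (i), only the case where $I-U$ is not invertible remains. Since $I-U$ is normal, there are unit vectors $v$ with $\|v-Uv\|$ arbitrarily small. The operator $U$ has no nonzero fixed vector, so $I-U^*$ has dense range. Consequently, every bounded sequence with $\|v_i-Uv_i\|\to0$ satisfies (E1).

We can therefore choose, inductively, unit vectors $v_i$ and integers $1=k_1<k_2<\cdots$ such that

- $\|v_i-Uv_i\|\le2^{-i}/k_i$;
- $|\langle U^kv_i,v_j\rangle|\le2^{-i}$ for $j<i$ and all $k\in\mathbb Z$;
- $|\langle v_i,U^kv_i\rangle|\le2^{-i}$ for $|k|>k_{i+1}$.

The first property gives $\langle v_i,U^kv_i\rangle\ge1-2^{-i}$ for $|k|\le k_i$.

Split the positive integers into consecutive blocks $I_n$ of length $n$, and let $e_n$ be the normalization of $n^{-1/2}\sum_{i\in I_n}v_i$. Then $\|e_n-Ue_n\|\to0$, which gives (E1). Uniformly in $k$,

$$\phi_n(U^k)=\frac1n\sum_{i\in I_n}\langle v_i,U^kv_i\rangle+o(1).$$

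For each $k$, all but at most one of the summands are at least $-2^{-n}$. This gives (E2).

Now let $n>m$ and $i_0=\min I_n$. If $|k|\le k_{i_0}$, then $\phi_n(U^k)\ge1-o(1)$. Otherwise $\phi_m(U^k)\le o(1)$ and $\phi_n(U^k)\ge-o(1)$. These errors are uniform in $k$ and $n$ as $m\to\infty$, which gives (E3). □

**Example 5.1.** By Corollary 5.1, the group $\{I,-I\}$ forces strong convergence. This extends the odd case of [14] to both algorithms of [5]. It covers, for instance, the bifunction $\langle Px+Qy,y-x\rangle$ on any centrally symmetric $C$, where $P$ and $Q$ are bounded operators and $Q$ and $P-Q$ are positive semidefinite. A reflection forces strong convergence exactly when its mirror is finite-dimensional.

**Example 5.2.** Translations acting on $L^2(\mathbb T^d)$ form a compact group that fixes only the constants, so they force strong convergence. On $L^2(\mathbb R^d)$, even the full group of Euclidean motions does not. Indeed, let $e_n$ be the normalized Gaussian proportional to $e^{-|x|^2/(2n^2)}$. If $U$ is induced by a motion with translation part $b$, then $\phi_n(U)=e^{-|b|^2/(4n^2)}$, which is positive and non-decreasing in $n$. Condition (E1) follows from $\|e_n\|_\infty\to0$ and the density of $L^1\cap L^2$.

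**Example 5.3.** Finite permutations of the coordinates of $\ell^2(\mathbb N)$ force strong convergence, by Corollary 5.2 applied to finitely supported vectors. So do the measure-preserving rearrangements of $L^2(0,1)$, by the same corollary applied to step functions. In both cases, some sequences satisfy (E1) and (E2), for instance normalized indicators of growing and of shrinking sets, respectively. Thus (E3) cannot be dropped from the criterion.

**Example 5.4.** An irrational rotation acting on $L^2(\mathbb T)$ and the shift on $\ell^2(\mathbb Z)$ both have the whole unit circle as spectrum. The first forces strong convergence, by Corollary 5.1. The second does not, by Corollary 5.3(ii).

## 6. CONCLUSIONS

For solvable monotone problems satisfying (A2) and (A3), we determined all groups of orthogonal symmetries that force the relaxed inertial extragradient methods of [5] to converge in norm. They are the groups without an escape sequence. The answer does not depend on the admissible inertia, relaxation or stepsize rule. For pseudomonotone problems in infinite dimensions, no finite group has this effect. We have not determined which infinite groups do.

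## REFERENCES

[1] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994), 123-145.

[2] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonomika i Matematicheskie Metody 12 (1976), 747-756.

[3] S.D. Flåm, A.S. Antipin, Equilibrium programming using proximal-like algorithms, Math. Program. 78 (1997), 29-41.

[4] T.D. Quoc, L.D. Muu, V.H. Nguyen, Extragradient algorithms extended to equilibrium problems, Optimization 57 (2008), 749-776.

[5] D.V. Hieu, H.N. Duong, B.H. Thai, Convergence of relaxed inertial methods for equilibrium problems, J. Appl. Numer. Optim. 3 (2021), 215-229.

[6] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001), 3-11.

[7] A. Genel, J. Lindenstrauss, An example concerning fixed points, Israel J. Math. 22 (1975), 81-86.

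[8] J.-B. Baillon, Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$, J. Funct. Anal. 28 (1978), 369-376.

[9] O. Güler, On the convergence of the proximal point algorithm for convex minimization, SIAM J. Control Optim. 29 (1991), 403-419.

[10] H.S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004), 35-61.

[11] Z. Chbani, H. Riahi, Weak and strong convergence of an inertial proximal method for solving Ky Fan minimax inequalities, Optim. Lett. 7 (2013), 185-206.

[12] D.V. Hieu, A. Gibali, Strong convergence of inertial algorithms for solving equilibrium problems, Optim. Lett. 14 (2020), 1817-1843.

[13] R.E. Bruck, Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, J. Funct. Anal. 18 (1975), 15-26.

[14] J.-B. Baillon, R.E. Bruck, S. Reich, On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces, Houston J. Math. 4 (1978), 1-9.

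[15] J. Peypouquet, S. Sorin, Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time, J. Convex Anal. 17 (2010), 1113-1163.

[16] F. Alvarez, On the minimizing property of a second order dissipative system in Hilbert spaces, SIAM J. Control Optim. 38 (2000), 1102-1119.

[17] X. Goudou, J. Munier, The gradient and heavy ball with friction dynamical systems: the quasiconvex case, Math. Program. 116 (2009), 173-191.

[18] E. Gorbunov, N. Loizou, G. Gidel, Extragradient method: O(1/K) last-iterate convergence for monotone variational inequalities and connections with cocoercivity, Proc. Mach. Learn. Res. 151 (2022), 366-402.

[19] B. Djafari Rouhani, Asymptotic behaviour of almost nonexpansive sequences in a Hilbert space, J. Math. Anal. Appl. 151 (1990), 226-235.

[20] R.D.C. Monteiro, B.F. Svaiter, On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean, SIAM J. Optim. 20 (2010), 2755-2787.

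[21] H. Attouch, A. Cabot, Convergence of a relaxed inertial proximal algorithm for maximally monotone operators, Math. Program. 184 (2020), 243-287.

[22] C.R. Putnam, Commutation Properties of Hilbert Space Operators and Related Topics, Springer, Berlin, 1967.

[23] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York, 2011.

[24] K. Tintarev, K.-H. Fieseler, Concentration Compactness: Functional-Analytic Grounds and Applications, Imperial College Press, London, 2007.
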